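\documentclass[10pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[left=3cm,right=3cm,top=2.5cm,bottom=2.5cm]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\J}{\mathcal J}
\newcommand{\U}{\mathcal U}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\Uad}{U_{\mathrm{ad}}}
\newcommand{\rhod}{\rho^N_{\mathrm{des}}}
\newcommand{\gs}{\gamma_{\mathrm{sat}}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\tO}{\widetilde O}
\newcommand{\err}{\mathfrak e}
\newcommand*\dd{\mathop{}\!\mathrm{d}}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{thrm}{Theorem}[section]
\newtheorem{lmm}{Lemma}[section]
\newtheorem{rmrk}{Remark}[section]
\newtheorem{ass}{Assumption}
\newtheorem{prblm}{Problem}

\title[A one-quarter law for pattern identification]{Optimal control of patterns grown from uniform initial data: a one-quarter law before saturation}
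\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study whether Wasserstein optimal control recovers the parameters of an anisotropic particle model for fingerprints when the simulated and the desired pattern grow from independent uniform samples of $N$ points. The mean-field state is then the same for all controls. For a fixed time horizon $T$ and sufficiently regular, spatially inhomogeneous controls, we identify the random limit of the rescaled and centred cost. Outside a discrete set of horizons, the limiting probability of recovering the true control is zero. For spatially homogeneous controls we also treat horizons $T\to\infty$ with $T/\log N\to\gamma$. For almost every true control whose two leading growth rates $s_1>s_2$ are positive, the limiting probability of recovery is at most $1/4$ if $\gamma<1/(4s_1-2s_2)$, with equality on small admissible sets. It is zero again if $1/(4s_1-2s_2)<\gamma<1/(2s_1)$. In both ranges the desired pattern determines the control locally, so the loss is caused by the cost functional.
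\end{abstract}

\maketitle

\section{Introduction}

Many biological patterns arise from a nearly homogeneous state whose random fluctuations are amplified by an instability. In the K\"ucken--Champod model \cite{KC}, cells repel and attract each other through anisotropic forces and arrange themselves along lines which resemble fingerprint ridges \cite{BDKMS}. The direction and the spacing of the lines depend on an angle $\theta$ and a force scaling $\eta$.

Burger, Kreusser and Totzeck \cite{BKT} proposed to identify $u=(\theta,\eta)$ by minimising the Wasserstein distance between a simulated and a desired pattern. Building on \cite{BPTT}, they derive optimality conditions for the mean-field problem and study the convergence of the discrete optimal controls. In their experiments the desired pattern is grown from a uniform sample with a control $u^*$, and the simulation starts from a second uniform sample. The uniform density, however, is a steady state for \emph{every} control, spatially inhomogeneous ones included. The mean-field problem therefore contains no information on $u^*$ in this setting. This leads to our question: what do the discrete optimal controls identify?

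Unknown initial data are a recognised obstacle in the calibration of Turing models. Control methods such as \cite{GMT} compare individual patterns, and statistical methods have been developed to avoid this comparison \cite{KH,KSEHM}. The theory of minimum Wasserstein estimators \cite{BJGR} relies on a limiting distribution which depends on the parameter, and this is absent here. We are not aware of a limit theorem for the optimal controls in the present situation.

We measure the success of a global minimiser $u^N$ by the \emph{recovery probability}
\begin{equation}\label{eq:rec}
\mathfrak p=\lim_{\delta\to0}\limsup_{N\to\infty}\Prob\big(\|u^N-u^*\|_\infty\le\delta\big).
\end{equation}
The force coefficients are assumed to be smooth, compactly supported and non-degenerate. For a fixed horizon $T$ and controls in a Sobolev space of order greater than two, we show that the limit points of $u^N$ minimise an explicit functional of two white noises, and that $\mathfrak p=0$ outside a discrete set of horizons (Theorem~\ref{thm:fixed}). Our main results, Theorems~\ref{thm:quarter} and~\ref{thm:zero}, concern constant controls in a compact neighbourhood of $u^*$. Let $s_1>s_2$ be the two largest growth rates of the uniform state at $u^*$. For almost every $u^*$ with $s_2>0$, and for $T\to\infty$ with $T/\log N\to\gamma$, they state that
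\[
\mathfrak p\le\frac14\quad\text{if}\quad 0\le\gamma<\frac1{4s_1-2s_2},
\qquad\qquad
\mathfrak p=0\quad\text{if}\quad \frac1{4s_1-2s_2}<\gamma<\frac1{2s_1}.
\]
If the neighbourhood is small, then $\mathfrak p=1/4$ in the first range, and we obtain the limit law of the error.

The value $1/4$ has a simple origin. To leading order, a constant control changes the amplitudes of the Fourier modes but not their phases. The two parameters are used to tune the two leading modes. A mode is fitted if its phase is within $\pi/2$ of the phase in the data, and it is suppressed otherwise. Beyond the threshold, the second harmonic of the leading mode outgrows the second mode, and fitting it produces a bias for almost every phase. The endpoint $\gamma=1/(2s_1)$ corresponds to the time at which the linearised leading mode reaches order one. We do not treat the saturated patterns which appear afterwards. In particular, our results make no prediction for the successful experiments in \cite{BKT}, which use $N=1200$, developed lines and a local descent method.

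Two groups of earlier results are close to our proofs. The dominance of the fastest modes on logarithmic time scales is established for the Keller--Segel model in \cite{GuoH}, and the time scale $\log N$ for particle systems appears in \cite{GPY,HN}. The slaving of harmonics is classical in weakly nonlinear theory \cite{CH}. In random matching, the linearisation of the Wasserstein distance was made rigorous in \cite{AST}. For the transport between one sample and the uniform measure, the fluctuations of the displacement and of the cost are determined in \cite{GH} and \cite{FM}, and the mean cost for two samples is computed to order $o(1/N)$ in \cite{Xu}. Since we minimise over controls, we need an expansion for two samples which has this accuracy simultaneously for an infinite-dimensional family of deformations. We prove it in Lemma~\ref{lem:matching}.

The paper has the following structure. Section~\ref{sec:model} introduces the control problem and its linearisation, and Section~\ref{sec:W} contains the expansions of the Wasserstein distance. The limit problem is derived in Section~\ref{sec:limit}. Growing horizons are studied in Section~\ref{sec:long}, and we conclude in Section~\ref{sec:conclusion}.

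\section{Description of the problem}\label{sec:model}

In this section, we recall the model of \cite{BKT}, formulate the discrete control problem and compute the growth rates of the uniform state. We work on $\Omega=\R^2/\Z^2$ and denote the uniform measure by $1$. We write $e_l(x)=e^{2\pi i l\cdot x}$ and $\hat\rho(l)=\int e_{-l}\dd\rho$ for $l\in\Z^2$. The bound $|\int\varphi\dd(\rho-\nu)|\le\operatorname{Lip}(\varphi)W_2(\rho,\nu)$ is used without comment. An event holds \emph{with high probability} if its probability tends to one as $N\to\infty$.

\subsection{Interaction forces}
Let $0<\eta_{\min}<\eta_{\max}$. For $c=(\theta,\eta)\in\mathcal C=\R\times[\eta_{\min},\eta_{\max}]$ the force is
\[
F(d,c)=\eta f_R(\eta|d|)\,d+\eta f_A(\eta|d|)\,M_\theta d,\qquad
M_\theta=R_\theta\begin{pmatrix}1&0\\0&\chi\end{pmatrix}R_\theta^T,
\]
where $R_\theta$ is the rotation by $\theta$. The following assumption is in force throughout.

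\begin{ass}\label{ass:force}
The coefficients $f_R,f_A\in C^\infty([0,\infty))$ have compact support in $[0,\eta_{\min}/2)$. Moreover, $0\le\chi<1$, and neither $f_A$ nor $f_R+\frac{1+\chi}2f_A$ vanishes identically.
\end{ass}

The periodic extension $\bar F$ of $F$ is odd in $d$ and of class $C^{1,1}$ in $(d,c)$. By Taylor expansion of the coefficients, its worst singularity is of the type $|d|d$. Hence its Fourier coefficients satisfy
\begin{equation}\label{eq:decay}
|\partial_c^j\hat F(l,c)|\le C_j|l|^{-4},\qquad l\ne0,\quad j\ge0.
\end{equation}

\subsection{State model and optimal control problem}
Let $\mathcal H(\Omega)$ be an $L^2$-Sobolev space of order greater than two, and fix $\alpha\in(0,1/2]$ such that it is compactly embedded in $C^{1,\alpha}(\Omega)$. We set $U=\mathcal H(\Omega)^2$ and denote by $\Uad$ the set of $u\in U$ with values in $\mathcal C$. For $u\in\Uad$ the state equation reads
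\begin{equation}\label{eq:state}
\frac{\dd x_i}{\dd t}=\frac1N\sum_{j=1}^N\bar F(x_i-x_j,u(x_i)),\qquad i=1,\dots,N.
\end{equation}
Let $X=(X_i)_{i\le N}$ and $Y=(Y_i)_{i\le N}$ consist of $2N$ independent uniform points, with empirical measures $\mu^N$ and $\nu^N$. We denote by $\rho^N_t(u)$ the empirical measure of the solution with initial data $X$. The desired pattern $\rhod$ is the empirical measure at time $T$ of the solution with initial data $Y$ and a fixed control $u^*\in\Uad$.

As in \cite{BKT}, the distance is weighted by $N$ in the discrete cost functional:
\begin{gather*}
\J^N(u)=\frac N2W_2^2\big(\rho_T^N(u),\rhod\big)+\mathcal R(u),\\
\mathcal R(u)=\frac{\lambda_1}2\|\theta-\theta_{\rm ref}\|_{\mathcal H}^2+\frac{\lambda_2}2\|\eta-\eta_{\rm ref}\|_{\mathcal H}^2 .
\end{gather*}
Here $\lambda_1,\lambda_2>0$ and $\theta_{\rm ref},\eta_{\rm ref}\in\mathcal H(\Omega)$ are arbitrary but fixed. We use the Hilbert norms which enter the optimality conditions of \cite{BKT}. The admissible set $\U$ is either $\Uad$ or a compact set of constant controls which is a neighbourhood in $\R^2$ of a constant $u^*$. We call the latter the \emph{homogeneous case}.

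\begin{prblm}\label{prob:discrete}
Find $u^N\in\U$ which minimises $\J^N$ over $\U$.
\end{prblm}

Minimisers exist by the direct method, and $u^N$ denotes any measurable choice.

We need two standard facts on the initial data. First, $Z=W_2(\mu^N,1)+W_2(\nu^N,1)$ satisfies
\begin{equation}\label{eq:Z}
\|Z\|_{L^p}\le C\sqrt{(\log N+p)/N},\qquad p\ge2 .
\end{equation}
Indeed, $\E Z^2\le CN^{-1}\log N$ by \cite{AKT,AST}. Moreover, $Z$ is a $CN^{-1/2}$-Lipschitz function of $(X,Y)$, and uniform variables are Lipschitz images of Gaussian ones, so that Gaussian concentration \cite{BLM} applies. Second, let $\cE$ be the space of elements of $H^{-5/4}(\Omega)$ with mean zero. By the central limit theorem in Hilbert spaces,
\[
\xi^N=\sqrt N(\mu^N-1),\qquad \zeta^N=\sqrt N(\nu^N-1)
\]
converge jointly in law in $\cE$ to independent white noises $\xi,\zeta$ without zero mode.

\subsection{Linearisation and growth rates}
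We define
\[
(B_u\rho)(x)=\big(\bar F(\cdot,u(x))*\rho\big)(x),\qquad L_u=-\Div B_u,\qquad S_u=e^{TL_u}.
\]
Since $\bar F$ is odd, $B_u1=0$ for every $u$. Thus $1$ is a steady state of the mean-field equation $\partial_t\rho+\Div(\rho B_u\rho)=0$, and $L_u$ is the linearisation there. By \eqref{eq:decay}, convolution with $\bar F(\cdot,c)$ maps $\cE$ to $H^{11/4}\subset C^{1,\alpha}$ and depends smoothly on $c$. The chain rule gives
\begin{equation}\label{eq:B}
\|B_u\|_{\cE\to C^0}\le C,\qquad \|B_u\|_{\cE\to C^1}\le C(1+\|u\|_U),\qquad \|B_u\|_{\cE\to C^{1,\alpha}}\le C(1+\|u\|_U)^2,
\end{equation}
and $B_u$ depends continuously on $u\in C^{1,\alpha}$ in these norms. In particular, $L_u$ is bounded on $\cE$ uniformly in $u\in\Uad$.

For a constant control, $L_ue_l=\sigma_l(u)e_l$ with $\sigma_l(u)=-2\pi i\,l\cdot\hat F(l,u)$. These growth rates are real and even in $l$. We have $\sigma_0=0$ and $|\sigma_l|+|\nabla\sigma_l|\le C|l|^{-3}$ for $l\neq0$. In Section~\ref{sec:long} we require:

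\begin{ass}\label{ass:modes}
There are $k_1,k_2\in\Z^2$ such that
\[
s_1:=\sigma_{k_1}(u^*)\;>\;s_2:=\sigma_{k_2}(u^*)\;>\;s_3:=\sup_{l\ne\pm k_1,\pm k_2}\sigma_l(u^*)\;\ge\;0 .
\]
The maps $\Sigma=(\sigma_{k_1},\sigma_{k_2})$ and $(\sigma_{k_1},\sigma_{2k_1})$ have invertible derivatives at $u^*$.
\end{ass}

\begin{lmm}\label{lem:generic}
Assumption~\ref{ass:modes} holds for Lebesgue-almost every $u^*\in\mathcal C$ at which at least two pairs $\pm l$ have a positive growth rate.
\end{lmm}

\begin{proof}
For a coefficient $f$ let $g[f](q)=-\int_{\R^2}f(|d|)\,y\sin y\dd d$ with $y=2\pi qd_1$. This is $q$ times the derivative of the radial Fourier transform of $f$. If $\vartheta_l$ is the polar angle of $l$, then
\begin{equation}\label{eq:sigma}
\eta\,\sigma_l=g[f_R](|l|/\eta)+\big(\cos^2(\theta-\vartheta_l)+\chi\sin^2(\theta-\vartheta_l)\big)\,g[f_A](|l|/\eta).
\end{equation}
With $t=1/\eta$ and $\psi_l=2(\theta-\vartheta_l)$ this reads $\sigma_l=\mathsf a_l+\mathsf b_l\cos\psi_l$, where
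\[
\mathsf a_l=t\,g_0(|l|t),\quad \mathsf b_l=t\,g_1(|l|t),\quad g_0=g[f_R+\tfrac{1+\chi}2f_A],\quad g_1=\tfrac{1-\chi}2g[f_A].
\]
By Assumption~\ref{ass:force}, $g_0$ and $g_1$ are non-zero entire functions which tend to zero along the real axis. Let $k,l\neq0$ and $k\ne\pm l$. The Jacobian determinant of $(\sigma_k,\sigma_l)$ with respect to $(\theta,t)$ is
\[
(\mathsf b_l\mathsf b_k'-\mathsf b_k\mathsf b_l')\sin(\psi_k+\psi_l)+2(\mathsf b_l\mathsf a_k'\sin\psi_l-\mathsf b_k\mathsf a_l'\sin\psi_k)+(\mathsf b_k\mathsf b_l)'\sin(\psi_l-\psi_k).
\]
Suppose that it vanishes identically. The three terms have different frequencies in $\theta$, so each of them vanishes. By the first, $g_1(|k|t)$ is a multiple of $g_1(|l|t)$. As $g_1$ is not a monomial, its Taylor series gives $|k|=|l|$. The third term then forces $k\perp l$. But now the second term equals $-4\mathsf b_k\mathsf a_k'\sin\psi_k\not\equiv0$, a contradiction.

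Hence all these determinants, and therefore all differences $\sigma_k-\sigma_l$, are non-zero analytic functions. Their zeros form a null set. Since $\sigma_l\to0$ as $|l|\to\infty$, the claim follows.
\end{proof}

\begin{rmrk}
The experiments in \cite{BKT} use $f_R(r)=(270r^2+0.1)e^{-100r}$, $f_A(r)=-35re^{-95r}$, $\chi=0.2$ and $\eta\in[0.9,1.1]$. After a smooth cut-off between $r=0.4$ and $r=0.44$, Assumption~\ref{ass:force} holds, and Assumption~\ref{ass:modes} holds for almost every $u^*$. To see this, note that two of the vectors $(1,0),(0,1),(1,\pm1)$ satisfy $\cos^2(\theta-\vartheta_l)\ge1/2$. For these, $q=|l|/\eta$ satisfies $4\pi^2q^2\le98$. With $I_n(f)=\int_0^\infty|f|r^n\dd r$, formula \eqref{eq:sigma} and $y^2-y^4/6\le y\sin y\le y^2$ give
\[
\eta\,\sigma_l\ge4\pi^3q^2\Big(0.6\big(I_3(f_A)-\tfrac{98}6I_5(f_A)\big)-I_3(f_R)\Big)>0,
\]
because $I_3(f_A)>1.08\cdot10^{-7}$, $I_5(f_A)<3.7\cdot10^{-10}$ and $I_3(f_R)\le3.84\cdot10^{-8}$.
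\end{rmrk}

\section{Expansions of the Wasserstein distance}\label{sec:W}

In this section, we derive two expansions which do not involve the dynamics. The first is used for $T=o(\log N)$ and the second for $T$ of order $\log N$.

\subsection{Deformations of two uniform samples}
The main point is that a divergence-free deformation has a negligible effect on the distance, even if it moves the points further than their typical spacing. We deduce this from a dimension-free inequality. Its proof adapts the path argument of Maurey and Pisier \cite{Pisier}, with biased marks as in \cite{IVV}.

\begin{lmm}\label{lem:flow}
Let $w\in C^1(\Omega;\R^2)$ be divergence free with $\|w\|_\infty\le\varepsilon\le1$, and let its flow $\Phi^w_t$ act on $\Omega^N$ componentwise. There is a universal constant $C$ such that, for all Lipschitz functions $h\colon\Omega^N\to\R$ and $p\ge2$,
\[
\|h(\Phi_1^wX)-h(X)\|_{L^p}\le C\sqrt{p\varepsilon}\,\big\||\nabla h(X)|\big\|_{L^p}+Cp\,\big\|\max_i|\nabla_{x_i}h(X)|\big\|_{L^p}.
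\]
\end{lmm}

\begin{proof}
By mollification we may assume that $h$ is smooth. Call a random $C^1$ path $x(r)$, $0\le r\le1$, \emph{balanced} if for each $r$ the point $x(r)$ is uniform on $\Omega^N$ and, given $x(r)$, the velocities $\dot x_i(r)$ are independent, centred, bounded by one and have second moments at most $\varepsilon$. Bernstein's inequality \cite{BLM} states that independent centred variables with $|V_i|\le M$ satisfy $\|\sum V_i\|_{L^p}\le C(p\sum\E V_i^2)^{1/2}+CpM$. We apply it conditionally to $\sum_i\nabla_{x_i}h(x(r))\cdot\dot x_i(r)$ and integrate in $r$. This shows that $h(x(1))-h(x(0))$ obeys the asserted bound for every balanced path.

Let $\iota_i$ be Bernoulli variables with mean $\varepsilon$ and let $J_i$ be uniform on $[-\frac12,\frac12]^2$, all independent of each other and of $X$. Consider the paths
\[
x_i(r)=X_i+r\iota_iJ_i\quad\text{from $X$ to $X'$},\qquad
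x_i(r)=\Phi^w_{r(1-\iota_i/\varepsilon)}(X_i')\quad\text{from $X'$ to $X''$}.
\]
Translations and $\Phi^w_t$ preserve the uniform measure. Hence on both paths $x(r)$ is uniform and independent of $(\iota,J)$. The velocities are $\iota_iJ_i$ and $(1-\iota_i/\varepsilon)w(x_i(r))$, so both paths are balanced.

If $\iota_i=0$, then $X_i''=\Phi_1^w(X_i)$. If $\iota_i=1$, then $X_i''$ is uniform and independent of $X_i$. Therefore $(\Phi_1^wX,X'')$ has the same law as $(X,X')$, and the triangle inequality completes the proof.
\end{proof}

\begin{lmm}\label{lem:matching}
Let $a=N^{-1/2+1/100}$. For vector fields $v,v'$ let $g$ solve $\Delta g=\Div(v-v')$. Then
\begin{multline*}
W_2^2\big((\id+v)_\#\mu^N,(\id+v')_\#\nu^N\big)\\
=W_2^2(\mu^N,\nu^N)+2\int g\dd(\mu^N-\nu^N)+\int|\nabla g|^2\dd x+o(N^{-1})
\end{multline*}
in probability, where the error is uniform over $\|v\|_{C^{1,\alpha}},\|v'\|_{C^{1,\alpha}}\le a$. In particular, $v$ and $v'$ may depend on the samples.
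\end{lmm}

\begin{proof}
Let $H(x,y)=\min_\pi\sum_i\operatorname{dist}(x_i,y_{\pi(i)})^2$, where $\pi$ runs over all permutations. This is $N$ times the squared distance of the empirical measures. By Schauder estimates, $v-v'=\nabla g+w$ with $\Div w=0$ and $\|\nabla g\|_{C^1}+\|w\|_{C^1}\le Ca$. By \eqref{eq:Z}, the event $Z\le a$ has high probability.

\emph{Step 1: the gradient part.} As in \cite{Xu}, we use that a gradient changes the cost of all couplings by nearly the same amount. For $x,y\in\R^2$ we have $x+(v-w)(x)-y-v'(y)=x-y+\nabla g(x)+O(a|x-y|)$. The squared length of this vector is
\[
|x-y|^2+2\big(g(x)-g(y)\big)+|\nabla g(x)|^2+O\big(a|x-y|^2+a^3\big).
\]
We apply this to lifts of $x_i=\Phi_1^w(X_i)=X_i+w(X_i)+O(a^2)$ and of $Y_{\pi(i)}$, sum over $i$, and minimise over lifts and permutations. The sum of the two middle terms does not depend on these choices. Moreover, $x_i+(v-w)(x_i)=X_i+v(X_i)+O(a^2)$. On the event $Z\le a$ all minimal costs involved are $O(Na^2)$, and we obtain
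\begin{align*}
H\big(X+v(X),Y+v'(Y)\big)={}&H(\Phi_1^wX,Y)+2N\int g\dd(\mu^N-\nu^N)\\
&+N\int\big(2\nabla g\cdot w+|\nabla g|^2\big)\dd\mu^N+O(Na^3).
\end{align*}
Replacing $\mu^N$ by $1$ in the last integral costs $O(Na^2Z)$. Since $\int\nabla g\cdot w\dd x=0$ and $Na^3\to0$, it remains to show that
\begin{equation}\label{eq:sol}
\sup\big\{|H(\Phi_1^wX,Y)-H(X,Y)|:\ \Div w=0,\ \|w\|_{C^1}\le Ca\big\}\to0\quad\text{in probability}.
\end{equation}

\emph{Step 2: the longest edge.} We use a standard swap argument, cf.\ \cite{DMT}. Let $\ell$ be the length of the longest edge in an optimal matching of $X$ and $Y$, and let $B$ be the ball of radius $\ell/8$ around its midpoint. Every $X_j\in B$ has an edge longer than $\ell/8$. Otherwise, exchanging partners would give two edges of total cost at most $(3\ell/4)^2+(5\ell/8)^2<\ell^2$. Thus $Z^2\ge\mu^N(B)\ell^2/64$. Testing $\mu^N-1$ with the distance to the complement of $B$ gives $\ell\mu^N(B)/8\ge c\ell^3-Z$. Hence $c\ell^3\le2Z$ or $\ell\le8Z$, and in both cases $\ell\le CZ^{1/3}$.

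\emph{Step 3: the divergence-free part.} Let $R=N^{1/100}$ and $p=R^6$. Almost everywhere we have $|\nabla_xH|=2\sqrt H\le2\sqrt NZ$ and $|\nabla_{x_i}H|\le2\ell$. Lemma~\ref{lem:flow}, applied conditionally on $Y$, and \eqref{eq:Z} yield
\[
\|H(\Phi_1^wX,Y)-H(X,Y)\|_{L^p}\le Cp\sqrt a+Cp\,(p/N)^{1/6}\le CN^{-1/20}
\]
for each $w$ in \eqref{eq:sol}. The unit ball of $C^1(\Omega)$ is covered by $\exp(C\varepsilon^{-2})$ balls of radius $\varepsilon$ in the supremum norm \cite{KT}. The set of fields in \eqref{eq:sol} therefore contains an $aR^{-3}$-net with at most $e^{Cp}$ elements. The maximum over this net has $L^p$ norm at most $CN^{-1/20}$. Passing from $w$ to the nearest element of the net changes $\Phi_1^w$ by $O(aR^{-3})$, and hence $\sqrt H$ by $O(R^{-2})$. On the event $Z\le a$ we have $\sqrt H=O(R)$, so $H$ changes by $O(1/R)$. This proves \eqref{eq:sol}.
\end{proof}

\subsection{Approximate Kantorovich potentials}
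The next lemma is a version of the stability bounds in \cite{MBNW}. We include its short proof.

\begin{lmm}\label{lem:dual}
Let $\varphi\in C^3(\Omega)$ satisfy $\|D^2\varphi\|_\infty\le1/2$, and let $\varphi^c(y)=\min_{x\in\R^2}\{\varphi(x)+\frac12|x-y|^2\}$. For all probability measures $\rho,\nu$ on $\Omega$,
\begin{equation}\label{eq:gap}
0\le\frac12W_2^2(\rho,\nu)-\int\varphi^c\dd\nu+\int\varphi\dd\rho\le W_2^2\big((\id+\nabla\varphi)_\#\rho,\nu\big).
\end{equation}
Moreover, $\varphi^c=\varphi-\frac12|\nabla\varphi|^2+\frac12D^2\varphi(\nabla\varphi,\nabla\varphi)+O(\|\varphi\|_{C^3}^4)$.
\end{lmm}

\begin{proof}
The function which is minimised is $\frac12$-strongly convex. Hence
\[
0\le\varphi(x)+\tfrac12|x-y|^2-\varphi^c(y)\le|x+\nabla\varphi(x)-y|^2,\qquad x,y\in\R^2 .
\]
We integrate the first inequality against an optimal coupling of $\rho$ and $\nu$. We integrate the second against a coupling for which $(x+\nabla\varphi(x),y)$ is optimal, taking the lift of $y$ closest to $x+\nabla\varphi(x)$. This gives \eqref{eq:gap}. The choice $x=y-\nabla\varphi(y)$ and Taylor's formula give the expansion.
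\end{proof}

Two elementary facts help to estimate the right-hand side of \eqref{eq:gap}. For densities $\rho,\nu\ge1/2$, linear interpolation in the Benamou--Brenier formula gives $W_2(\rho,\nu)\le C\|\rho-\nu\|_\infty$. Further, let $n,\varphi$ be trigonometric polynomials of fixed degree with mean zero and coefficients of size at most $a\ll1$. Then, in the supremum norm,
\begin{equation}\label{eq:push}
(\id+\nabla\varphi)_\#(1+n)=1+n-\Delta\varphi-\Div(n\nabla\varphi)+\frac12\sum_{i,j}\partial_i\partial_j(\partial_i\varphi\,\partial_j\varphi)+O(a^3).
\end{equation}
Indeed, the density depends smoothly on the coefficients, and its Taylor polynomial is identified by testing with smooth functions.

\section{Convergence of the discrete optimal control problem}\label{sec:limit}

In this section, we derive the limit of the cost for spatially inhomogeneous controls, and then we pass to the limit in the minimisers.

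\subsection{The limit cost functional}
For $\xi,\zeta\in\cE$ the function $h_u=(S_u-I)\xi-(S_{u^*}-I)\zeta$ belongs to $L^2(\Omega)$ by \eqref{eq:B}. We can therefore define
\begin{equation}\label{eq:Q}
\begin{split}
Q_T(u;\xi,\zeta)&=\big\langle\xi-\zeta+\tfrac12h_u,(-\Delta)^{-1}h_u\big\rangle\\
&=\frac12\sum_{l\ne0}\frac{|\widehat{S_u\xi}(l)-\widehat{S_{u^*}\zeta}(l)|^2-|\hat\xi(l)-\hat\zeta(l)|^2}{4\pi^2|l|^2}.
\end{split}
\end{equation}
This functional is continuous in $(u,\xi,\zeta)$ for the topology of $C^{1,\alpha}\times\cE^2$. Dropping the non-negative term which is quadratic in $h_u$, we obtain from \eqref{eq:B} that
\begin{equation}\label{eq:Qlower}
Q_T(u;\xi,\zeta)\ge-C_T(1+\|u\|_U)\big(\|\xi\|_\cE^2+\|\zeta\|_\cE^2\big).
\end{equation}

\begin{thrm}\label{thm:cost}
Let $K_N\ge1$ and $T=T_N$ satisfy $K_N(1+T_N)=o(\log N)$. Then, in probability,
\[
\sup_{u\in\Uad,\ \|u\|_U\le K_N}\Big|\J^N(u)-\frac N2W_2^2(\mu^N,\nu^N)-Q_T(u;\xi^N,\zeta^N)-\mathcal R(u)\Big|\to0 .
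\]
\end{thrm}

\begin{proof}
We work on the event $\sqrt NZ+\|\xi^N\|_\cE+\|\zeta^N\|_\cE\le\log N$, which has high probability. Let
\[
v_t=N^{-1/2}\int_0^tB_ue^{rL_u}\xi^N\dd r,\qquad\text{so that}\qquad-\Div v_t=N^{-1/2}(e^{tL_u}-I)\xi^N .
\]
By \eqref{eq:B}, the $C^{1,\alpha}$ norms of $v_t$ and $\partial_tv_t$ are at most $N^{-1/2+o(1)}$, uniformly in $u$ and $t\le T$. Since $\bar F\in C^{1,1}$, we have for all $x$
\begin{align*}
B_u\big((\id+v_t)_\#\mu^N\big)(x)&=B_u\mu^N(x)-\int D_d\bar F(x-y,u(x))\,v_t(y)\dd y+O\big(\|v_t\|_{C^1}^2+\|v_t\|_{C^1}Z\big)\\
&=\partial_tv_t(x)+O(N^{-1+o(1)}).
\end{align*}
Here we used $B_u(\mu^N-\Div v_t)=\partial_tv_t$. Hence the points $X_i+v_t(X_i)$ solve \eqref{eq:state} up to a residual $O(N^{-1+o(1)})$. The right-hand side of \eqref{eq:state} is $CK_N$-Lipschitz in the maximum norm, and Gronwall's inequality gives
\begin{equation}\label{eq:lin}
\max_i|x_i(T)-X_i-v_T(X_i)|\le N^{-1+o(1)}.
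\end{equation}
The same holds for the desired pattern, with a field $v_T'$ built from $u^*$ and $\zeta^N$. These errors change $NW_2^2$ by at most $N^{-1/2+o(1)}$. The claim now follows from Lemma~\ref{lem:matching}, in which $g=N^{-1/2}(-\Delta)^{-1}h_u$.
\end{proof}

For fixed $T$, the mean-field problem is thus replaced by a random one.

\begin{prblm}\label{prob:limit}
Given independent white noises $\xi,\zeta$, find $u\in\U$ which minimises $\J^\infty(u;\xi,\zeta)=Q_T(u;\xi,\zeta)+\mathcal R(u)$.
\end{prblm}

By \eqref{eq:Qlower} and the direct method, its solutions form a non-empty compact subset of $C^{1,\alpha}$.

\subsection{Convergence of the controls}

\begin{thrm}\label{thm:fixed}
Let $T>0$ be fixed.
\begin{enumerate}
\item[(i)] The sequence $(u^N)$ is tight in $C^{1,\alpha}$. If a subsequence of $(u^N,\xi^N,\zeta^N)$ converges in law to $(\bar u,\xi,\zeta)$, then $\bar u$ almost surely solves Problem~\ref{prob:limit}.
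\item[(ii)] The recovery probability \eqref{eq:rec} is zero for all $T$ outside a discrete set. This set is empty if $u^*$ is constant.
\end{enumerate}
\end{thrm}

\begin{proof}
(i) By Theorem~\ref{thm:cost} and \eqref{eq:Z}, the sequence $\J^N(u^*)/\log N$ is tight. Since $\mathcal R(u^N)\le\J^N(u^*)$, we have $\|u^N\|_U\le K_N:=(\log N)^{2/3}$ with high probability. Theorem~\ref{thm:cost} then gives, for each fixed $u\in\U$,
\begin{equation}\label{eq:almostmin}
\J^\infty(u^N;\xi^N,\zeta^N)\le\J^\infty(u;\xi^N,\zeta^N)+o(1)\quad\text{in probability}.
\end{equation}
By \eqref{eq:Qlower} and the quadratic growth of $\mathcal R$, the norms $\|u^N\|_U$ are tight. Hence $(u^N)$ is tight in $C^{1,\alpha}$. The functional $Q_T$ is continuous, and $\mathcal R$, extended by $+\infty$ outside $\U$, is lower semicontinuous on $C^{1,\alpha}$. By the portmanteau theorem, \eqref{eq:almostmin} passes to the limit. We conclude by letting $u$ run through a countable dense subset of $\U$.

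(ii) A dot denotes the derivative at $u^*$ in the direction of the constant control $(1,0)$. Both signs of this direction are admissible. The operator $\dot L$ has the kernel $-\Div_x[\partial_\theta\bar F(x-y,u^*(x))]$, which has mean zero in $y$. Its even part in $d=x-y$ is
\[
-\eta^2f_A'(\eta|d|)\,|d|^{-1}\,d\cdot(\partial_\theta M_\theta)d,\qquad(\theta,\eta)=u^*(x).
\]
It does not vanish identically by Assumption~\ref{ass:force}, so $\dot L\ne0$. The operator
\[
\dot S=\int_0^Te^{(T-t)L_{u^*}}\dot L\,e^{tL_{u^*}}\dd t
\]
is an entire function of $T$ with derivative $\dot L$ at $T=0$. Thus $\dot S\ne0$ outside a discrete set of horizons. For constant $u^*$ we have $\dot S=TS_{u^*}\dot L\ne0$ for all $T>0$.

Let $\dot S\ne0$. Every non-zero continuous linear functional of a white noise is a non-degenerate Gaussian variable. Hence $\dot S\xi\ne0$ almost surely. As $S_{u^*}$ is invertible, the derivative
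\[
\dot\J^\infty=\big\langle S_{u^*}(\xi-\zeta),(-\Delta)^{-1}\dot S\xi\big\rangle+\dot{\mathcal R}
\]
has a density conditionally on $\xi$. So $u^*$ is almost surely not a solution of Problem~\ref{prob:limit}, and it has positive distance from the compact set of solutions. By (i) and the portmanteau theorem, $\limsup_N\Prob(\|u^N-u^*\|_\infty\le\delta)$ is at most the probability that this distance does not exceed $\delta$. The latter tends to zero with $\delta$.
\end{proof}

\begin{rmrk}
Averaging the limit cost over many patterns does not help. The mixed terms in \eqref{eq:Q} are centred, so $\E Q_T(u;\xi,\zeta)=\E Q_T(u;\xi,0)+\E Q_T(u;0,\zeta)$. The first term does not involve $u^*$, and the second does not involve $u$.
\end{rmrk}

\section{Parameter identification on growing time horizons}\label{sec:long}

In this section, we consider the homogeneous case under Assumption~\ref{ass:modes}. We set
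\[
\gamma_c=\frac1{4s_1-2s_2}<\gs=\frac1{2s_1}
\]
and suppose that $T=T_N\to\infty$ and $T/\log N\to\gamma\in[0,\gs)$. We expand the state first, then the cost, and finally we locate the minimisers.

\subsection{Expansion of the state}
We write $\rho_t=\rho_t^N(u)$, $n_t=\rho_t-1$, $V_t=\bar F(\cdot,u)*\rho_t$ and $\omega(t)=W_2(\rho_t,1)$. For a finite symmetric set $\cK\subset\Z^2\setminus\{0\}$ let $P$ be the Fourier projection onto $\cK\cup\{0\}$. We have $\|V_t\|_{C^1}+\|Pn_t\|_{C^1}\le C\omega(t)$. If $\omega(t)$ is small, $P\rho_t\ge1/2$ is a probability density, and we define
\[
D(t)=W_2(\rho_t,P\rho_t),\qquad G(t)=\|(I-P)(Pn_t\,PV_t)\|_\infty .
\]
Note that $(I-P)V=\bar F*(\rho-P\rho)$ is bounded by $CD$. The decomposition
\[
nV=Pn\,PV+Pn\,(I-P)V+(\rho-P\rho)V
\]
shows that each fixed Fourier coefficient of $nV-Pn\,PV$ is $O(\omega D)$. The empirical measure solves $\partial_t\rho+\Div(\rho V)=0$, and hence, for each fixed $l$,
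\begin{equation}\label{eq:mode}
\frac{\dd}{\dd t}\hat\rho(l)=\sigma_l\hat\rho(l)-2\pi i\,l\cdot\widehat{Pn\,PV}(l)+O(\omega D).
\end{equation}

\begin{lmm}\label{lem:trunc}
Let $s>s'\ge0$ and suppose that $\sigma_l(u)\le s'$ for all $l\notin\cK$. There are $c,C>0$, independent of $N$ and $u$, such that as long as $\omega\le c$,
\[
D(t)\le Ce^{st}\omega(0)+C\int_0^te^{s(t-r)}G(r)\dd r .
\]
\end{lmm}

\begin{proof}
The density $P\rho$ solves the continuity equation with velocity $\widetilde V=P(\rho V)/P\rho$, and
\[
P\rho\,(V-\widetilde V)=(I-P)V+(I-P)(Pn\,PV)+O(\omega D).
\]
We transport an optimal coupling along the two flows. In the sense of upper right derivatives, this gives
\[
\dot D\le\operatorname{Lip}(V)D+\|V-\widetilde V\|_\infty\le C\omega D+2\|(I-P)V\|_\infty+2G .
\]
As $\bar F\in C^{1,1}$, it is within $s/4$ in $C^1$ of a Fej\'er mean with frequencies $|l|\le M$, where $M$ is independent of $u$. Therefore
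\[
\|(I-P)V\|_\infty\le\frac s4D+C_1\Xi,\qquad\Xi=\sum_{l\notin\cK,\ 0<|l|\le M}|\hat\rho(l)| .
\]
By \eqref{eq:mode}, $\dot\Xi\le s'\Xi+C(G+\omega D)$. For sufficiently small $c$, the function $\Theta=D+2C_1\Xi/(s-s')$ thus satisfies $\dot\Theta\le s\Theta+CG$. Since $\Theta(0)\le C\omega(0)$, the claim follows.
\end{proof}

We introduce the amplitudes
\[
a_j(t)=N^{-1/2}e^{s_jt},\quad j=1,2,3,\qquad\err=a_2+a_1^3 .
\]
Since $\gamma<\gs$, they are bounded by a negative power of $N$ on $[0,T]$. We write $A=\tO(A')$ if for every $\varepsilon>0$ there is $\delta_0>0$ such that, with high probability, $|A|\le N^\varepsilon A'$ for all $t\le T$ and all constant controls within distance $\delta_0$ of $u^*$. Let $P_1$, $P_{12}$ and $P_{11}$ be the projections associated with $\{\pm k_1\}$, $\{\pm k_1,\pm k_2\}$ and $\{\pm k_1,\pm2k_1\}$. Finally, let
\[
z_t=\hat\rho_t(k_1),\qquad b(u)=\frac{2\sigma_{k_1}(u)}{2\sigma_{k_1}(u)-\sigma_{2k_1}(u)} .
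\]

\begin{lmm}\label{lem:state}
Let $0<\gamma<\gs$. Then $\omega=\tO(a_1)$ and
\begin{gather}
W_2(\rho_t,P_1\rho_t)=\tO(a_2+a_1^2),\quad W_2(\rho_t,P_{12}\rho_t)=\tO(a_3+a_1^2),\quad W_2(\rho_t,P_{11}\rho_t)=\tO(\err),\label{eq:proj}\\
z_t=e^{t\sigma_{k_1}}z_0+\tO(a_1a_2+a_1^3),\qquad\hat\rho_t(k_2)=e^{t\sigma_{k_2}}\hat\rho_0(k_2)+\tO(a_1^2),\label{eq:lead}\\
\hat\rho_t(2k_1)=b(u)z_t^2+\tO(\err),\qquad\operatorname{dist}(z_t,\R_+z_0)=\tO(a_1\err).\label{eq:harm}
\end{gather}
The same estimates hold for the solution which generates $\rhod$.
\end{lmm}

\begin{proof}
By \eqref{eq:Z}, $\omega(0)=\tO(N^{-1/2})$. The growth rates at $u$ differ from those at $u^*$ by at most $C\delta_0$. Hence factors $e^{C\delta_0T}$ and powers of $T$ are absorbed by the notation, and so is the arbitrarily small loss $s-s'$ in Lemma~\ref{lem:trunc}.

For $\cK=\emptyset$ we have $D=\omega$ and $G=0$. Lemma~\ref{lem:trunc} gives $\omega=\tO(a_1)$ as long as $\omega\le c$, and by continuity on all of $[0,T]$. The bound $G\le C\omega^2$ now yields the first two estimates in \eqref{eq:proj}. The first of them implies $\hat\rho(2k_1)=\tO(a_2+a_1^2)$. The operator $I-P_{11}$ annihilates products of two modes $\pm k_1$. For $P=P_{11}$ we thus have $G=\tO(a_1a_2+a_1^3)$, which gives the third estimate.

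The formula for $\hat\rho_t(k_2)$ follows from \eqref{eq:mode} with $\cK=\emptyset$ and Duhamel's formula. For $P=P_1$, equation \eqref{eq:mode} gives
\[
\dot z=\sigma_{k_1}z+\tO(a_1a_2+a_1^3),\qquad
\frac{\dd}{\dd t}\hat\rho(2k_1)=\sigma_{2k_1}\hat\rho(2k_1)+2\sigma_{k_1}z^2+\tO(a_1a_2+a_1^3).
\]
The first equation completes \eqref{eq:lead}. By the choice of $b$, the difference $y=\hat\rho(2k_1)-bz^2$ satisfies $\dot y=\sigma_{2k_1}y+\tO(\err)$. Since $\sigma_{2k_1}(u^*)\le s_2$, we obtain $y=\tO(\err)$. Finally, \eqref{eq:mode} with $P=P_{11}$ reads
\[
\dot z=\sigma_{k_1}z+\big(\tfrac12\sigma_{2k_1}-\sigma_{k_1}\big)\bar z\,\hat\rho(2k_1)+\tO(a_1\err)=\sigma_{k_1}(1-|z|^2)z+\tO(a_1\err).
\]
The coefficient of $z$ is real and at most $\sigma_{k_1}$. Duhamel's formula gives the last estimate in \eqref{eq:harm}.
\end{proof}

\subsection{Expansion of the cost functional}
From now on, all amplitudes are evaluated at $t=T$. For $j=1,2$ we set $\xi_j=\hat\xi^N(k_j)$, $\zeta_j=\hat\zeta^N(k_j)$ and
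\[
\Gamma_j=\frac{|\xi_j|^2}{4\pi^2|k_j|^2},\qquad r_j=\re\frac{\zeta_j}{\xi_j},\qquad m_j(u)=e^{T(\sigma_{k_j}(u)-s_j)} .
\]
The variables $\xi_1,\xi_2,\zeta_1,\zeta_2$ converge in law to independent standard complex Gaussians. A ratio of two such Gaussians has density $\pi^{-1}(1+|z|^2)^{-2}$ on $\mathbb C$. Hence $r_1,r_2$ converge in law to independent variables with density
\begin{equation}\label{eq:density}
\tfrac12(1+r^2)^{-3/2},\qquad r\in\R .
\end{equation}
In particular, $\Gamma_j$, $|r_j|$ and their reciprocals are tight. Below, $o(1)$ denotes terms which tend to zero in probability.

\begin{lmm}\label{lem:costlong}
Let either $J=2$ and $0\le\gamma<\gamma_c$, or $J=1$ and $0<\gamma<\gs$. There are $\beta,\delta_0>0$ and random variables $c_N$, which do not depend on $u$, such that with high probability
\[
\Big|\J^N(u)-c_N-\sum_{j=1}^J\Gamma_je^{2s_jT}\big(m_j(u)-r_j\big)^2\Big|\le e^{(2s_J-\beta)T}\qquad\text{for all }|u-u^*|\le\delta_0 .
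\]
\end{lmm}

\begin{proof}
Up to a constant, the $j$-th term of the sum equals
\[
\mathcal T_j(u)=\frac{|e^{T\sigma_{k_j}(u)}\xi_j-e^{Ts_j}\zeta_j|^2}{4\pi^2|k_j|^2}.
\]
The regularisation $\mathcal R$ is bounded near $u^*$ and is absorbed by the error if $\beta<2s_2$.

Let $\gamma=0$. Then Theorem~\ref{thm:cost} applies, and the modes $\pm k_1,\pm k_2$ contribute $\mathcal T_1+\mathcal T_2$ and a constant to \eqref{eq:Q}. Fix $s\in(s_3,s_2)$. For small $\delta_0$, all other modes satisfy $|e^{T\sigma_l(u)}-1|\le CT|l|^{-3}e^{sT}$. Their total contribution is at most $CT^2e^{2sT}(\|\xi^N\|_\cE^2+\|\zeta^N\|_\cE^2)$ in absolute value. This proves the claim with any $\beta<2(s_2-s)$.

Let $\gamma>0$. We write $\rho=\rho_T$, $\nu=\rhod$ and $\varphi=(-\Delta)^{-1}P_{12}(\nu-\rho)$, so that $\|\varphi\|_{C^3}=\tO(a_1)$. By \eqref{eq:push}, $(\id+\nabla\varphi)_\#P_{12}\rho=P_{12}\nu+\tO(a_1^2)$. The map $\id+\nabla\varphi$ is $2$-Lipschitz, and \eqref{eq:proj} gives $W_2((\id+\nabla\varphi)_\#\rho,\nu)=\tO(a_3+a_1^2)$. As $\int\varphi\dd(\nu-\rho)=\int|\nabla\varphi|^2\dd x$, Lemma~\ref{lem:dual} yields
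\[
W_2^2(\rho,\nu)=\int|\nabla\varphi|^2\dd x-\int|\nabla\varphi|^2\dd(\nu-1)+\int D^2\varphi(\nabla\varphi,\nabla\varphi)\dd x+\tO(a_3^2+a_1^4).
\]
In the last two integrals we replace $\varphi$ by $P_1\varphi$ and $\nu$ by $P_1\nu$. By \eqref{eq:proj} the error is $\tO(a_1^2a_2+a_1^4)$. Both integrals then vanish, because three frequencies $\pm k_1$ cannot add up to zero. We insert \eqref{eq:lead} in the first integral and obtain
\[
\frac N2W_2^2(\rho,\nu)=\mathcal T_1(u)+\mathcal T_2(u)+N\,\tO\big(a_3^2+a_1^2a_2+a_1^4\big).
\]
Now $Na_j^2=e^{2s_jT}$. The quantities $a_1$, $a_2/a_1$ and $a_3/a_2$ are bounded by a negative power of $N$. Together with $\mathcal T_2=N\tO(a_2^2)$, this proves the case $J=1$. Moreover,
\begin{equation}\label{eq:threshold}
a_1^2/a_2=N^{(\gamma/\gamma_c-1)/2+o(1)}
\end{equation}
is bounded by a negative power of $N$ if $\gamma<\gamma_c$. This proves the case $J=2$.
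\end{proof}

\subsection{Horizons below the threshold}

\begin{thrm}\label{thm:quarter}
Consider the homogeneous case under Assumptions~\ref{ass:force} and~\ref{ass:modes}. Let $T\to\infty$ and $T/\log N\to\gamma\in[0,\gamma_c)$.
\begin{enumerate}
\item[(i)] For all sufficiently small $\delta>0$, we have $\limsup_N\Prob(|u^N-u^*|\le\delta)\le1/4$.
\item[(ii)] There is $\delta_0>0$, depending on the force, $u^*$ and $\gamma$, with the following property. If $\U$ lies within distance $\delta_0$ of $u^*$, then for all sufficiently small $\delta>0$
\[
\lim_{N\to\infty}\Prob\big(|u^N-u^*|\le\delta\big)=\frac14 .
\]
Conditionally on this event, $T(u^N-u^*)$ converges in law to
\[
D\Sigma(u^*)^{-1}(\log\varrho_1,\log\varrho_2)^T,
\]
where $\varrho_1,\varrho_2$ are independent with density $(1+r^2)^{-3/2}$ on $(0,\infty)$.
\end{enumerate}
\end{thrm}

\begin{proof}
We use Lemma~\ref{lem:costlong} with $J=2$, and we take $\delta_0$ so small that $\Sigma$ is a diffeomorphism on a neighbourhood of $\{|u-u^*|\le\delta_0\}$.

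Suppose that $r_j<0$ for some $j$, and let $|u-u^*|\le\delta$. Let $\tilde u$ be the control for which $\sigma_{k_j}$ is lowered by $(\log2)/T$, while the other component of $\Sigma$ is unchanged. For small $\delta$ and large $N$, it belongs to $\U$ and lies within distance $\delta_0$ of $u^*$. Since $m_j(\tilde u)=m_j(u)/2$ and $m_j(u)\ge e^{-C\delta T}$, we obtain
\[
\J^N(u)-\J^N(\tilde u)\ge\Gamma_j|r_j|\,e^{(2s_2-C\delta)T}-2e^{(2s_2-\beta)T}.
\]
If $C\delta<\beta$, the right-hand side is positive with high probability, and then no such $u$ is a minimiser. Up to an event of vanishing probability, $|u^N-u^*|\le\delta$ therefore implies $r_1,r_2>0$. By \eqref{eq:density}, the probability of the latter event tends to $1/4$. This proves (i).

Now let $\U$ be as in (ii), and suppose that $r_1,r_2>0$. Outside an event of vanishing probability, $\U$ contains a control with $m_j=r_j$ for $j=1,2$. Comparing $u^N$ with it gives
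\[
\Gamma_j\big(m_j(u^N)-r_j\big)^2\le2e^{-\beta T},\qquad j=1,2 .
\]
Hence $T(\Sigma(u^N)-\Sigma(u^*))=(\log r_1,\log r_2)^T+o(1)$. The events $\{|u^N-u^*|\le\delta\}$ and $\{r_1,r_2>0\}$ thus differ by an event of vanishing probability. The limit law follows from \eqref{eq:density} by inverting $\Sigma$.
\end{proof}

\subsection{Horizons above the threshold}
For $\gamma>\gamma_c$, the second harmonic is larger than the second mode by \eqref{eq:threshold}. We show that the cost can then be decreased by enlarging the harmonic at a fixed amplitude of the leading mode.

\begin{thrm}\label{thm:zero}
Consider the homogeneous case under Assumptions~\ref{ass:force} and~\ref{ass:modes}, and let $T/\log N\to\gamma\in(\gamma_c,\gs)$. There is $C>0$ such that for all sufficiently small $\delta>0$
\[
\limsup_{N\to\infty}\Prob\big(|u^N-u^*|\le\delta\big)\le C\sqrt\delta .
\]
\end{thrm}

\begin{proof}
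By \eqref{eq:threshold}, $\err/a_1^2$ is bounded by a negative power of $N$. We can therefore fix $\delta_0$ so small that the errors $\tO(\err^2)$ and $\tO(a_1^2\err)$ below are $o(a_1^4)$. Let $\delta$ be sufficiently small compared with $\delta_0$. We work on the event that $u=u^N$ satisfies $|u-u^*|\le\delta$, and we discard events of vanishing probability. We write
\[
\rho=\rho_T^N(u),\quad\nu=\rhod,\quad z=\hat\rho(k_1),\quad z_*=\hat\nu(k_1),\quad b_*=b(u^*).
\]
Note that $b_*<2$, because $\sigma_{2k_1}(u^*)<s_1$.

\emph{Step 1: the leading mode.} We repeat the two comparisons in the proof of Theorem~\ref{thm:quarter}, now with $J=1$ in Lemma~\ref{lem:costlong}. They show that $r_1>0$ and $m_1(u)=r_1+o(1)$. By \eqref{eq:lead}, $z=a_1(r_1\xi_1+o(1))$ and
\begin{equation}\label{eq:tau}
\frac{z_*}z=1+i\tau+o(1),\qquad\tau=\frac{\im(\zeta_1/\xi_1)}{\re(\zeta_1/\xi_1)} .
\end{equation}
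The unconditional law of $\tau$ converges to the standard Cauchy distribution.

\emph{Step 2: a competitor.} By Assumption~\ref{ass:modes}, $(\sigma_{k_1},b)$ are local coordinates near $u^*$. Consider the arc on which $b$ equals $\tilde b:=b(u)+\delta$ and $\sigma_{k_1}$ differs from $\sigma_{k_1}(u)$ by at most $1/T$. For large $N$ it lies within distance $C\delta$ of $u^*$, and hence in $\U$. By \eqref{eq:lead}, the modulus of the leading Fourier coefficient is $(e^{\pm1}+o(1))|z|$ at its endpoints. By continuity, the arc contains a control $\tilde u$ whose state $\tilde\rho=\rho_T^N(\tilde u)$ has a leading coefficient $\tilde z$ with $|\tilde z|=|z|$. By \eqref{eq:harm}, both $z$ and $\tilde z$ are close to the same ray, and so
\begin{equation}\label{eq:diff}
\tilde z-z=\tO(a_1\err),\qquad\hat{\tilde\rho}(2k_1)-\hat\rho(2k_1)=\delta z^2+\tO(\err).
\end{equation}

\emph{Step 3: a potential for the competitor.} Let $\kappa=2\pi|k_1|$ and
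\[
\varphi=\frac2{\kappa^2}\re\Big(\phi_1e_{k_1}+\frac{\phi_2}4e_{2k_1}\Big),\qquad\phi_1=z_*-\tilde z,\qquad\phi_2=b_*z_*^2-\tilde b\tilde z^2-2z_*\phi_1 .
\]
By \eqref{eq:push} and \eqref{eq:harm}, the density of $(\id+\nabla\varphi)_\#P_{11}\tilde\rho$ is
\[
1+2\re\Big((\tilde z+\phi_1)e_{k_1}+\big(\tilde b\tilde z^2+\phi_2+2\tilde z\phi_1+2\phi_1^2\big)e_{2k_1}\Big)+\tO(\err).
\]
The two coefficients equal $z_*$ and $b_*z_*^2$, so this density is $P_{11}\nu+\tO(\err)$. With \eqref{eq:proj} we obtain $W_2((\id+\nabla\varphi)_\#\tilde\rho,\nu)=\tO(\err)$.

\emph{Step 4: comparison of the costs.} We use the lower bound in \eqref{eq:gap} for $\rho$ and the upper bound for $\tilde\rho$. Since $\phi_1=\tO(a_1)$ and $\phi_2=\tO(a_1^2)$, it follows from \eqref{eq:diff} that
\[
\frac12W_2^2(\rho,\nu)-\frac12W_2^2(\tilde\rho,\nu)\ge\int\varphi\dd(\tilde\rho-\rho)+\tO(\err^2)=\frac\delta{2\kappa^2}\re(\phi_2\bar z^2)+o(a_1^4).
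\]
By \eqref{eq:tau},
\begin{align*}
|z|^{-4}\re(\phi_2\bar z^2)&=\re\big((b_*-2)(1+i\tau)^2+2(1+i\tau)-\tilde b\big)+o(1)\\
&=(2-b_*)\tau^2-(\tilde b-b_*)+o(1).
\end{align*}
We have $\tilde b-b_*\le C_0\delta$ with a deterministic constant $C_0$. Moreover, $N|z|^4\to\infty$ in probability, because $Na_1^4\ge Na_2^2\to\infty$, while $\mathcal R$ is bounded on $\U$. If $(2-b_*)\tau^2>2C_0\delta$, we thus obtain $\J^N(\tilde u)<\J^N(u)$, which contradicts the minimality of $u$. The limiting probability of the event $(2-b_*)\tau^2\le2C_0\delta$ is at most $C\sqrt\delta$.
\end{proof}

\begin{rmrk}
In both ranges, the desired pattern determines $u^*$ locally. For $\gamma<\gamma_c$ we have
\[
T^{-1}\log\big(\sqrt N\,|\widehat{\rhod}(k_j)|\big)\to s_j\quad\text{in probability},\qquad j=1,2 .
\]
This follows from \eqref{eq:lead} if $\gamma>0$. If $\gamma=0$, it follows from \eqref{eq:lin}, which gives $\widehat{\rhod}(k_j)=a_j\zeta_j+O(N^{-1+o(1)})$. For $\gamma_c<\gamma<\gs$ the limit persists for $j=1$, and \eqref{eq:harm} gives $\widehat{\rhod}(2k_1)/\widehat{\rhod}(k_1)^2\to b(u^*)$. Inverting $\Sigma$ or $(\sigma_{k_1},b)$, respectively, yields a consistent estimator on a small admissible set.
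\end{rmrk}

\section{Conclusion}\label{sec:conclusion}

We studied the Wasserstein control problem of \cite{BKT} for independent uniform initial data, where the mean-field state does not depend on the control. On a fixed horizon, the problem converges to a random one which, apart from a discrete set of horizons, almost surely misses the true control. For generic constant controls with two unstable pairs of modes and a small admissible set, the recovery probability is not monotone in the horizon. It is zero for fixed $T$, equals $1/4$ for growing horizons with $\gamma<\gamma_c$, and is zero for $\gamma_c<\gamma<\gs$. On these growing horizons the loss comes from the random phases, and translation-invariant statistics of the pattern avoid it. The critical value $\gamma=\gamma_c$, saturated patterns, and spatially inhomogeneous controls on horizons of order $\log N$ remain open.

\end{document}
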